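\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\Var}{\mathsf{Var}}

\title{The Nearest Neighbor Entropy Estimator Attains\\
the Rate $n^{-s/(s+d)}+n^{-1/2}$: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Jiao, Gao and Han on the
Kozachenko--Leonenko (KL) entropy estimator. For every fixed $k$, every
dimension $d$ and every smoothness $s\in(0,2]$, we show that the root mean
squared error over a H\"older ball on the torus is $O(n^{-s/(s+d)}+n^{-1/2})$,
with no lower bound on the density. The argument needs neither the Besicovitch
covering lemma nor a maximal inequality. It also removes the logarithmic factor
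from the original bound, as those authors conjectured should be possible.
\end{abstract}

\section{Introduction}

Entropy estimates enter many procedures in statistics and machine learning, and
those built from nearest neighbor distances are popular because they need no
bandwidth. Given independent samples $\mathbf X=\{X_1,\dots,X_n\}$ from a
density $f$ on the torus $\T=\mathbb R^d/\mathbb Z^d$, the task is to estimate
\[
h(f)=-\int_{\T}f(x)\ln f(x)\,dx .
\]
Distances are measured by $\rho(x,y)=\min_{m\in\mathbb Z^d}\|x-y-m\|$. For
$1\le k<n$, write $R_{i,k}$ for the $k$-th smallest of the numbers
$\rho(X_i,X_j)$, $j\ne i$. The KL estimator \cite{KL} is
\begin{equation}\label{eq:kl}
\hat h_{n,k}(\mathbf X)=-\psi(k)+\frac1n\sum_{i=1}^n\ln(nW_{i,k}),
\qquad W_{i,k}=V_dR_{i,k}^d,
\end{equation}
where $\psi=\Gamma'/\Gamma$ and $V_d$ is the volume of the Euclidean unit ball.

In effect, \eqref{eq:kl} replaces $f(X_i)$ by the average of $f$ over the ball
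of radius $R_{i,k}$ about $X_i$. Where $f$ is small this ball is large, and the
two values may differ by a large factor. Most analyses therefore restrict the
behavior of $f$ in regions of low density; see, e.g., \cite{TM,SP,DF,BSY}.

Jiao, Gao and Han \cite{JGH} showed that on a H\"older ball of smoothness
$s\in(0,2]$ no such restriction is needed. Their main theorem bounds the root
mean squared error by a constant times
\begin{equation}\label{eq:old}
n^{-\frac{s}{s+d}}\ln(n+1)+n^{-\frac12}.
\end{equation}
Their proof splits the bias into five terms. The last of these, and also the
variance, are controlled by a generalized Hardy--Littlewood maximal inequality,
which is derived from the Besicovitch covering lemma. Later, Zhao and Lai
\cite{ZL} treated $s=2$ and allowed unbounded support. By separating a central
region from a tail region, they bounded the bias of a truncated estimator by
$O(n^{-2/(d+2)}\ln n)$. Devroye and Gy\"orfi \cite{DG} characterized consistency
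for $k=1$ without smoothness, again using maximal functions. We know of no
earlier proof of \eqref{eq:old} for all $s\in(0,2]$ other than that
of~\cite{JGH}.

\subsection{Main Contribution}

Let $\mathcal H_d^s(L;[0,1]^d)$ denote the periodic H\"older ball of \cite{JGH},
recalled in Appendix~\ref{app:holder}. We prove the following.

\begin{theorem}\label{thm:main}
Let $d,k\ge1$, $0<s\le2$ and $L>0$. There is a constant $C=C(s,L,d,k)$ such
that, for every $n>k$ and every density $f\in\mathcal H_d^s(L;[0,1]^d)$,
\begin{equation}\label{eq:main}
\Big(\E_f\big(\hat h_{n,k}(\mathbf X)-h(f)\big)^2\Big)^{\frac12}
\le C\Big(n^{-\frac{s}{s+d}}+n^{-\frac12}\Big).
\end{equation}
\end{theorem}

This implies \eqref{eq:old}, and it is the upper bound conjectured in
\cite[Section~3]{JGH}. For comparison we quote the lower bound of Han, Jiao,
Weissman and Wu, which plays no part in the proof.

\begin{theorem}[\cite{HJWW}, as stated in \cite{JGH}]\label{thm:lower}
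For $s>0$ and $L\ge L_0(s,d)$, the worst case root mean squared error of any
estimator of $h(f)$ over the densities in $\mathcal H_d^s(L;[0,1]^d)$ is at least
\[
c(s,L,d)\Big(n^{-\frac{s}{s+d}}(\ln(n+1))^{-\frac{s+2d}{s+d}}+n^{-\frac12}\Big).
\]
\end{theorem}

For such $L$, the KL estimator is therefore exactly rate-optimal whenever
$d\le s\le 2$. The bound \eqref{eq:old} did not give this in the borderline
cases $s=d=1$ and $s=d=2$.

\begin{remark}
Our conventions are those of \cite[Section~2]{JGH}: neighbors are found in the
torus metric, and a ball of radius $r$ is assigned the Euclidean volume
$V_dr^d$. The proof below covers all radii, including those above $1/2$, for
which a ball wraps around the torus.
\end{remark}

Two observations account for the simplification.
\begin{itemize}
\item \emph{The smoothing error is controlled by the mass of the ball.} If a
ball has probability $U$, then the average of $f$ over it is within
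$O(U^{s/(s+d)})$ of the value at its center, whatever the radius. For a nearest
neighbor ball, $U$ has a known Beta law. This one inequality, which merges the
ideas of Lemmas~1 and~2 of \cite{JGH}, replaces their case analysis of the
random radius.

\item \emph{Small densities are controlled by the mean volume of the ball.}
Dividing this error by the local average gives $U^{s/(s+d)-1}W$, where $W$ is
the volume. The first factor decreases with the radius and the second
increases, so Chebyshev's association inequality separates them. Moreover
$\E W=O(k/n)$, because nearest neighbor balls have bounded overlap. This
replaces the maximal inequality in the bias, and the same bound on $\E W$
replaces it in the variance.
\end{itemize}

The other ingredients are known. The bias decomposition \eqref{eq:decomp}, and
the use of the Efron--Stein inequality with a count of neighbors, follow
\cite[Chapter~7]{BD} and \cite{SP,JGH}. The bounded overlap is Stone's cone
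lemma \cite{Stone}, and the resulting bound on $\sum_iR_{i,k}^d$ is a classical
property of nearest neighbor graphs. We prove both on the torus. Beyond
elementary facts about the Beta distribution and $\psi$, the only result used
without proof is the Efron--Stein inequality.

Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, with the variance bound
in Appendix~\ref{app:var} and two short lemmas in Appendix~\ref{app:lemmas}.
Section~\ref{sec:future} lists some remaining questions.

\subsection{Notations}

Throughout, $f\in\mathcal H_d^s(L;[0,1]^d)$ is a density, $\mu$ is the
corresponding probability measure on $\T$, and
\[
\theta=\frac{s}{s+d}\in(0,1),\qquad A=L+\frac{2^d}{V_d}.
\]
We write $B(x,r)$ for the closed $\rho$-ball and $|B(x,r)|$ for its volume in
$\T$. Thus $|B(x,r)|\le V_dr^d$, with equality for $r\le1/2$. The torus has
volume $1$ and diameter $\sqrt d/2$. We fix a partition of the unit sphere of
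$\mathbb R^d$ into finitely many sets of diameter less than $1$, let $\gamma_d$
be their number, and put $\kappa_d=d^{d/2}\gamma_d$. The notation
$a\lesssim_\alpha b$ means $a\le Cb$ with $C$ depending on $\alpha$ alone.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The mean squared error is the squared bias plus the variance, so it is enough
to show that
\begin{align}
\big|\E\hat h_{n,k}(\mathbf X)-h(f)\big|
&\le\frac{A\kappa_d}{\theta}\Big(\frac kn\Big)^{\theta}+\frac1n,\label{eq:bias}\\
\Var\big(\hat h_{n,k}(\mathbf X)\big)&\lesssim_{L,d,k}\frac1n.\label{eq:var}
\end{align}
We prove \eqref{eq:bias} here and \eqref{eq:var} in Appendix~\ref{app:var}. Set
\[
f_r(x)=\frac{\mu(B(x,r))}{V_dr^d}.
\]
Both bounds rest on two deterministic lemmas, proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:mass}
For all $x\in\T$ and $r>0$, we have $f(x)\le A$ and
\[
|f_r(x)-f(x)|\le A\,\mu(B(x,r))^{\theta}.
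\]
\end{lemma}

\begin{lemma}\label{lem:stone}
Let $X_1,\dots,X_n$ be any points of $\T$ and let $1\le k<n$. For every
$y\in\T$, the set $S(y)=\{i:0<\rho(X_i,y)\le R_{i,k}\}$ has at most $k\gamma_d$
elements. Consequently,
\[
\sum_{i=1}^nW_{i,k}\le\kappa_dk .
\]
\end{lemma}

Abbreviate $X=X_1$, $R=R_{1,k}$, $W=W_{1,k}$ and $U=\mu(B(X,R))$, so that
$f_R(X)=U/W$. The bound $f\le A$, and Lemma~\ref{lem:stone} together with the
symmetry of the sample, give
\begin{equation}\label{eq:W}
U\le AW,\qquad \E W\le\kappa_d\,\frac kn .
\end{equation}

Given $X=x$, the distances $\rho(x,X_j)$, $j\ge2$, are independent with
distribution function $F_x(r)=\mu(B(x,r))$. This function is continuous, since
spheres have volume zero. Hence $U=F_x(R)$ is the $k$-th smallest of $n-1$
independent uniform variables. It follows that $U\sim\mathsf{Beta}(k,n-k)$
\emph{independently of $X$}. In particular $\E\ln U=\psi(k)-\psi(n)$, and for
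$0<a<1$,
\begin{equation}\label{eq:beta}
\E U^a\le\Big(\frac kn\Big)^a,\qquad
\E U^{a-1}=\frac{n-1+a}{k-1+a}\,\E U^a\le\frac1a\Big(\frac kn\Big)^{a-1}.
\end{equation}
Here we used Jensen's inequality with $\E U=k/n$, the recursion for the Beta
function, and $k-1+a\ge ka$.

The variables $\ln f(X)$ and $\ln W$ are integrable, because $f\ln f$ is bounded
and $U/A\le W\le V_d(\sqrt d/2)^d$. Since $\ln W=\ln U-\ln f_R(X)$,
\begin{equation}\label{eq:decomp}
\begin{aligned}
\E\hat h_{n,k}(\mathbf X)-h(f)
&=\ln n-\psi(k)+\E\ln W+\E\ln f(X)\\
&=\E\Big[\ln\frac{f(X)}{f_R(X)}\Big]+\big(\ln n-\psi(n)\big).
\end{aligned}
\end{equation}
The last term lies in $[0,1/n]$, as $\psi(n)\le\ln n\le\psi(n+1)=\psi(n)+1/n$.
We bound the other term on each side, both times by $\ln y\le y-1$ and
Lemma~\ref{lem:mass}.

\subsection{Upper bound on $\E\big[\ln\frac{f_R(X)}{f(X)}\big]$}

We have $\E[1/f(X)]=\int_{\{f>0\}}dx\le1$. Since $U$ and $X$ are independent,
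\eqref{eq:beta} gives
\begin{equation}\label{eq:side1}
\E\Big[\ln\frac{f_R(X)}{f(X)}\Big]
\le\E\Big[\frac{f_R(X)-f(X)}{f(X)}\Big]
\le A\,\E[U^\theta]\;\E\Big[\frac1{f(X)}\Big]
\le A\Big(\frac kn\Big)^\theta .
\end{equation}

\subsection{Upper bound on $\E\big[\ln\frac{f(X)}{f_R(X)}\big]$}

This time the denominator is $f_R(X)=U/W$, so
\[
\E\Big[\ln\frac{f(X)}{f_R(X)}\Big]
\le\E\Big[\frac{f(X)-f_R(X)}{f_R(X)}\Big]
\le A\,\E\big[U^{\theta-1}W\big].
\]
Given $X$, the variable $U^{\theta-1}=F_X(R)^{\theta-1}$ is a nonincreasing
function of $R$, whereas $W=V_dR^d$ is an increasing one. So if $(U',W')$ is a
conditionally independent copy of $(U,W)$ given $X$, then
\[
\big(U^{\theta-1}-(U')^{\theta-1}\big)(W-W')\le0 .
\]
All four products in the expansion are integrable, by \eqref{eq:beta} and the
boundedness of $W$. Taking conditional expectations yields Chebyshev's
association inequality,
\[
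\E\big[U^{\theta-1}W\mid X\big]
\le\E\big[U^{\theta-1}\mid X\big]\,\E[W\mid X]
=\E\big[U^{\theta-1}\big]\,\E[W\mid X].
\]
Averaging over $X$ and applying \eqref{eq:W} and \eqref{eq:beta}, we obtain
\begin{equation}\label{eq:side2}
\E\Big[\ln\frac{f(X)}{f_R(X)}\Big]
\le A\,\E\big[U^{\theta-1}\big]\,\E W
\le\frac{A\kappa_d}{\theta}\Big(\frac kn\Big)^\theta .
\end{equation}
As $\kappa_d/\theta\ge1$, substituting \eqref{eq:side1} and \eqref{eq:side2}
into \eqref{eq:decomp} proves \eqref{eq:bias}.

\section{Future directions}\label{sec:future}

For $s<d$, Theorems~\ref{thm:main} and~\ref{thm:lower} still differ by the
factor $(\ln n)^{(s+2d)/(s+d)}$. The minimax rate conjectured in \cite{JGH} is
$(n\ln n)^{-s/(s+d)}+n^{-1/2}$. Our argument does not address the lower bound
in that conjecture.

Smoothness enters only through Lemma~\ref{lem:mass}, so the method may apply to
other nearest neighbor functionals. For densities with unbounded support, one
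would need substitutes for $\E[1/f(X)]\le1$ and $\E W\le\kappa_dk/n$, both of
which use the finite volume of the torus.

\begin{thebibliography}{99}

\bibitem{BSY} T.~B. Berrett, R.~J. Samworth and M.~Yuan.
Efficient multivariate entropy estimation via $k$-nearest neighbour distances.
\emph{Annals of Statistics}, 47:288--318, 2019.

\bibitem{BD} G.~Biau and L.~Devroye.
\emph{Lectures on the Nearest Neighbor Method}. Springer, 2015.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{DF} S.~Delattre and N.~Fournier.
On the Kozachenko--Leonenko entropy estimator.
\emph{Journal of Statistical Planning and Inference}, 185:69--93, 2017.

\bibitem{DG} L.~Devroye and L.~Gy\"orfi.
On the consistency of the Kozachenko--Leonenko entropy estimate.
arXiv:2102.12952, 2021.

\bibitem{HJWW} Y.~Han, J.~Jiao, T.~Weissman and Y.~Wu.
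Optimal rates of entropy estimation over Lipschitz balls.
\emph{Annals of Statistics}, 48:3228--3250, 2020. arXiv:1711.02141.

\bibitem{JGH} J.~Jiao, W.~Gao and Y.~Han.
The nearest neighbor information estimator is adaptively near minimax
rate-optimal. \emph{Advances in Neural Information Processing Systems} 31, 2018.
arXiv:1711.08824.

\bibitem{KL} L.~F. Kozachenko and N.~N. Leonenko.
Sample estimate of the entropy of a random vector.
\emph{Problems of Information Transmission}, 23:95--101, 1987.

\bibitem{SP} S.~Singh and B.~P\'oczos.
Finite-sample analysis of fixed-$k$ nearest neighbor density functional
estimators. \emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem{Stone} C.~J. Stone.
Consistent nonparametric regression.
\emph{Annals of Statistics}, 5:595--620, 1977.

\bibitem{TM} A.~B. Tsybakov and E.~C. van der Meulen.
Root-$n$ consistent estimators of entropy for densities with unbounded support.
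\emph{Scandinavian Journal of Statistics}, 23:75--83, 1996.

\bibitem{ZL} P.~Zhao and L.~Lai.
Analysis of KNN information estimators for smooth distributions.
arXiv:1810.11571, 2018.

\end{thebibliography}

\appendix

\section{Definition of H\"older Ball}\label{app:holder}

We identify functions on $\T$ with functions on $\mathbb R^d$ that have period
$1$ in every coordinate. For $s\le2$, the class used in \cite{JGH} is the
following.

\begin{definition}
A function $f$ on $\T$ belongs to $\mathcal H_d^s(L;[0,1]^d)$ if, for all
$x,y\in\mathbb R^d$,
\begin{align*}
|f(x)-f(y)|&\le L\|x-y\|^s &&\text{when }0<s\le1,\\
\|\nabla f(x)-\nabla f(y)\|&\le L\|x-y\|^{s-1} &&\text{when }1<s\le2.
\end{align*}
In the second case $f$ is required to be continuously differentiable.
\end{definition}

\section{Variance upper bound in Theorem~\ref{thm:main}}\label{app:var}

Put $Y_{i,k}=\ln(nW_{i,k})$ and $Z=\sum_iY_{i,k}$. Then \eqref{eq:var} says that
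$\Var(Z)\lesssim_{L,d,k}n$.

For $w\ge1$ we have $\ln^2w\le w$. Applying this to $w^{-1/2}$ when $w<1$ shows
that $\ln^2w\le w+4w^{-1/2}$ for all $w>0$. By \eqref{eq:W}, and
\eqref{eq:beta} with $a=1/2$,
\begin{equation}\label{eq:second}
\E Y_{1,k}^2\le n\,\E W+4\sqrt A\;\E\big[(nU)^{-1/2}\big]
\le\kappa_dk+8\sqrt A\qquad\text{for all }1\le k<n .
\end{equation}
This settles the case $n=k+1$, where $\Var(Z)\le(k+1)^2\,\E Y_{1,k}^2$. Now let
$n\ge k+2$, so that \eqref{eq:second} also applies with $k+1$ in place of $k$.

We use the Efron--Stein inequality in the following form
\cite[Theorem~3.1]{BLM}. If $Z,Z_1,\dots,Z_n$ are square integrable functions of
independent variables $X_1,\dots,X_n$, and $Z_j$ does not depend on $X_j$, then
\[
\Var(Z)\le\sum_{j=1}^n\E(Z-Z_j)^2 .
\]
Let $Z_j$ be the sum $Z$ computed from the sample with $X_j$ deleted, keeping
the factor $n$ inside the logarithms. Almost surely the distances between sample
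points are positive and distinct. Deleting $X_j$ then removes the $j$-th term,
turns $R_{i,k}$ into $R_{i,k+1}$ for $i\in S(X_j)$, and changes nothing else.
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:stone},
\begin{align*}
(Z-Z_j)^2&=\Big(Y_{j,k}+\sum_{i\in S(X_j)}(Y_{i,k}-Y_{i,k+1})\Big)^2\\
&\le(1+k\gamma_d)\Big(Y_{j,k}^2+\sum_{i\in S(X_j)}(Y_{i,k}-Y_{i,k+1})^2\Big).
\end{align*}
Each $i$ belongs to $S(X_j)$ for exactly $k$ indices $j$. Summing over $j$ and
using \eqref{eq:second}, we conclude that
\[
\Var(Z)\le n(1+k\gamma_d)\Big(\E Y_{1,k}^2+k\,\E(Y_{1,k}-Y_{1,k+1})^2\Big)
\lesssim_{L,d,k}n .
\]

\section{Proof of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:mass}}

For every $v\in\mathbb R^d$,
\[
|f(x+v)+f(x-v)-2f(x)|\le2L\|v\|^s .
\]
This is immediate for $s\le1$. For $s>1$, the mean value theorem expresses the
left side as $|(\nabla f(x+\tau v)-\nabla f(x-\tau v))\cdot v|$ for some
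$\tau\in(0,1)$, which is at most $2^{s-1}L\|v\|^s$. Averaging over $\|v\|\le t$
gives
\begin{equation}\label{eq:taylor}
|f_t(x)-f(x)|\le Lt^s\qquad\text{for }0<t\le\tfrac12 .
\end{equation}
Taking $t=1/2$ shows that $f(x)\le2^d/V_d+L=A$.

Let $p=\mu(B(x,r))$. If $p=0$, then $f_r(x)=0$, and $f(x)=0$ by continuity.
Otherwise set $t=\frac12p^{1/(s+d)}\in(0,\frac12]$, so that $t^s\le p^\theta$.
If $r\le t$, then \eqref{eq:taylor} gives $|f_r(x)-f(x)|\le Lp^\theta$. If
$r>t$, then both $f_r(x)$ and $f_t(x)$ are at most
\[
\frac{p}{V_dt^d}=\frac{2^d}{V_d}\,p^\theta,
\]
and hence $f(x)\le f_t(x)+Lt^s\le Ap^\theta$. Thus $f_r(x)$ and $f(x)$ both lie
in $[0,Ap^\theta]$, and they differ by at most $Ap^\theta$.

\subsection{Proof of Lemma~\ref{lem:stone}}

For $i\in S(y)$, choose $v_i\in\mathbb R^d$ with $X_i=y+v_i$ modulo
$\mathbb Z^d$ and $\|v_i\|=\rho(X_i,y)>0$. Suppose that $S(y)$ has more than
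$k\gamma_d$ elements. Then for some $k+1$ of these indices the directions
$v_i/\|v_i\|$ lie in one set of our partition of the sphere, and so have
pairwise inner products greater than $1/2$. Among these indices, let $i$
maximize $\|v_i\|$. Each of the other $k$ indices $j$ satisfies
\[
\rho(X_i,X_j)^2\le\|v_i-v_j\|^2
<\|v_i\|^2+\|v_j\|^2-\|v_i\|\,\|v_j\|
\le\|v_i\|^2\le R_{i,k}^2 .
\]
So $k$ other sample points lie at distance strictly less than $R_{i,k}$ from
$X_i$, contrary to the definition of $R_{i,k}$. This proves the first claim.

Integrating the first claim over $y\in\T$ gives
$\sum_i|B(X_i,R_{i,k})|\le k\gamma_d$. Since $R_{i,k}/\sqrt d\le1/2$,
\[
W_{i,k}=d^{d/2}\,\big|B(X_i,R_{i,k}/\sqrt d)\big|
\le d^{d/2}\,|B(X_i,R_{i,k})| ,
\]
and summing over $i$ proves the second claim.

\end{document}
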